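# The Sample Size Needed for High-Quantile Regression under Data Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how many observations are needed to estimate an $s$-sparse linear $(1-\alpha)$-th conditional quantile when a fraction $\delta$ of the responses is contaminated. The error density may vary with the covariates and is only known to be $\ell$-Lipschitz and at least $m_0$ at the quantile. Put $\kappa=m_0^2/\ell$ and assume $4\kappa\log(1/\alpha)\le\alpha\le1/4$. For centered sub-Gaussian designs whose one-dimensional projections have bounded densities, the answer is
$$s/\kappa+\alpha/\{(1-\delta)\kappa-\delta\}_+^2 .$$
It is attained by an exponential-time list-decoding estimator that knows the model constants. Smoothed quantile regression does not attain it. For a Gaussian design with $s$ and $\alpha/\kappa$ large, we construct uncontaminated data on which it fails, for every bandwidth and $\ell_1$ penalty, at all sample sizes from order $1/\alpha$ up to order $\alpha s/\kappa^2$. Estimators of polylogarithmic coordinate degree face the same barrier, up to logarithmic factors, when the dimension, sample size and $1/m_0$ are powers of $1/\alpha$.

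**Keywords:** contaminated data, high-quantile regression, list decoding, minimax lower bound, smoothed quantile regression

## 1 Introduction

Finite-sample theory for regression quantiles (Koenker and Bassett, 1978) and their smoothed versions (Fernandes et al., 2021; Tan et al., 2022; He et al., 2023) commonly asks two things of the conditional error density: it is at least $m_0$ at the target quantile, and it is $\ell$-Lipschitz. At a fixed quantile level, $m_0$ disappears into the constants. At a level $1-\alpha$ near one it is small, and it equals $\alpha^{1+\beta}$ for a generalized Pareto tail of index $\beta$. Extremal quantile regression deals with this by modeling the whole tail (Chernozhukov, 2005).

The paper *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*, cited below as SHQR, instead keeps the two local conditions, tracks $m_0$, and lets a fraction $\delta$ of the errors be arbitrary. With $p$ covariates, its Theorem 3.3 gives an error bound of order at best $\delta/m_0^2+m_0^{-1}(p\log n/n)^{1/2}$. The hypotheses force $h^2+\delta\lesssim m_0^3$ for the bandwidth $h$, and hence $n\gtrsim p\,m_0^{-13/2}\log n$. SHQR also suggests that higher quantiles are harder to compute. It proves no lower bounds.

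We find how far these requirements can be relaxed. The assumptions guarantee probability $\kappa=m_0^2/\ell$ near the quantile, and they identify the coefficient exactly when $\delta<\kappa/(1+\kappa)$. For a Gaussian design, $\delta\le c\kappa$, and large $p$ and $\alpha/\kappa$, the sample sizes needed are
$$
\frac1\kappa\Big(p\cdot\frac\alpha\kappa\Big)\ \text{ for smoothed quantile regression},\qquad
\frac1\kappa\Big(p+\frac\alpha\kappa\Big)\ \text{ for the best estimator},
$$
the second up to a logarithmic factor. A sum replaces a product because the task splits in two. Finding a short list of hyperplanes that carry mass $\kappa$ takes about $p/\kappa$ observations. Deciding which of them sits at level $1-\alpha$ takes about $\alpha/\kappa^2$, with only logarithmic dependence on the dimension. When $m_0=\alpha$, the requirement $p\alpha^{-13/2}$ of SHQR improves to $p\alpha^{-3}$ for its own estimator, and to $p\alpha^{-2}+\alpha^{-3}$ in general.

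The closest earlier results concern errors independent of the covariates. If such an error has an atom of mass $\kappa$ at zero, order $p/\kappa$ observations suffice, while known efficient methods use $p/\kappa^2$. Diakonikolas et al. (2025) prove a statistical query lower bound of order $\sqrt p/\kappa^2$ for that problem, up to logarithms, using discrete Gaussian errors. Compton and Schramm (2026) show that convex M-estimators fail below $p/\kappa^2$ in a related planted model. Our Theorems 3.4 and 3.5 build on these ideas. In our model, however, the error law changes with the covariates, so many hyperplanes can carry identical local mass and only the quantile level distinguishes them.

List-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020) allows such decoys. For a Gaussian design, Diakonikolas et al. (2021) obtain a list from $O(p/\kappa^3)$ observations, with error of order $1/\kappa$ times the inlier noise level, up to a logarithm. We need a sample size nearly linear in $1/\kappa$, and an error that shrinks with the mass between the candidates. Lemma 3.2 provides both. Finally, Diakonikolas et al. (2026) find the minimax rate for Gaussian errors with contaminated responses. We borrow their device of conditioning on a large projection of the covariates.

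Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. The positive constants $c,C$ may change from line to line and depend at most on $B$ in Assumption 2.

## 2 High-Quantile Regression with a Small Density and Data Contamination

We observe $n$ independent copies of $(x,y)$, where
$$
y=\langle\theta_0,x\rangle+\epsilon,\qquad \epsilon\mid x\sim(1-\delta)f_0(\cdot\mid x)+\delta g(\cdot\mid x).\tag{1}
$$
The outlier law $g$ is arbitrary and $0\le\delta\le1/2$. The coefficient lies in
$$\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le r/3,\ \|\theta\|_0\le s\}.$$
Taking $s=p$ gives the low-dimensional case.

**Assumption 1.** *For every $x$, the density $f_0(\cdot\mid x)$ is $\ell$-Lipschitz, satisfies $f_0(0\mid x)\ge m_0$, and gives mass $\alpha$ to $(0,\infty)$.*

**Assumption 2.** *For every unit vector $u$, the variable $\langle u,x\rangle$ has mean zero, satisfies $Ee^{t\langle u,x\rangle}\le e^{t^2/2}$ for all $t$, and has a density bounded by $B\ge1$.*

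Assumption 1 is the error condition of SHQR. That paper also bounds $f_0$ above by some $M_0\ge m_0$. Our upper bounds do not need this, and all our constructions have $f_0\le m_0$. Assumption 2 adds a density bound to its sub-Gaussian design condition and holds for the standard normal design. A *law in the model* is a law (1) with the given design, $\theta_0\in\Theta$, and $f_0$ obeying Assumption 1.

Define
$$
w=\frac{m_0}{\ell},\qquad \kappa=m_0w,\qquad \Gamma=(1-\delta)\kappa-\delta,\qquad d=s\log\frac{ep}{s}.
$$
Assumption 1 implies that $f_0$ dominates the tent $\Lambda(t)=(m_0-\ell|t|)_+$, which has half-width $w$ and mass $\kappa$. Hence $\kappa\le2\alpha$. Throughout we assume slightly more:
$$4\kappa\log(1/\alpha)\le\alpha\le1/4.\tag{2}$$
This holds for small $\alpha$ if $\ell$ is fixed and $m_0=\alpha^{1+\beta}$ with $\beta>-1/2$.

Let $\rho(t)=t_+-\alpha t$ be the check loss. Let $K$ be a symmetric probability density with $\mu_1=\int|t|K(t)dt<\infty$. Put $\phi_h(t)=\int\rho(t+hu)K(u)du$, so that $\phi_0=\rho$. The estimators of SHQR are
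$$
\hat\theta_{h,\lambda}\in\arg\min_{\|\theta\|\le r}\ \frac1n\sum_{i=1}^n\phi_h(y_i-\langle\theta,x_i\rangle)+\lambda\|\theta\|_1 .\tag{3}
$$

## 3 Main Results

### 3.1 The Minimax Sample Size in Low and High Dimensions

Set
$$n_*=\frac s\kappa+\frac{\alpha}{\Gamma^2}\quad\text{if }\Gamma>0,\qquad n_*=\infty\quad\text{otherwise}.$$

**Theorem 3.1.** *Let $\hat\theta$ be any estimator.*

*(a) For any design, if $n\le n_*/36$, then $P(\|\hat\theta-\theta_0\|\ge r/6)\ge1/3$ for some law in the model.*

*(b) Under Assumption 2 and for every $n$, some law in the model satisfies*
$$P\big(\|\hat\theta-\theta_0\|\ge c\min\{r,\ m_0^{-1}(\alpha d/n)^{1/2}\}\big)\ge1/3.$$

Part (a) says that below $n_*/36$ no estimator improves on the trivial guess $0$ by more than a factor of two. Part (b) is a routine Fano bound, included to calibrate the rate.

The matching upper bound rests on the next lemma. For two coefficients, define the wedge
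$$W_{\theta\theta'}=\{(x,y):\langle\theta,x\rangle<y\le\langle\theta',x\rangle\}.$$

**Lemma 3.2.** *Suppose Assumptions 1 and 2 hold and $\Gamma>0$. Let $\mathcal C\subset\mathbb R^p$ be a fixed finite set containing a point within $w/16$ of $\theta_0$. Suppose that $P(W_{\theta\theta'})\le M$ for all $\theta,\theta'\in\mathcal C$, where $M\ge\kappa/32$. Put*
$$N=2^{17}M/\kappa,\qquad R=BNw=2^{17}BM/m_0,\qquad H=\log(2500|\mathcal C|).$$
*From more than $128H/\kappa$ observations one can compute a list of at most $NH+1$ points of $\mathcal C$ that, with probability at least $0.96$, contains a point within $2R$ of $\theta_0$.*

The idea is that wedges of probability $M$ have room for only about $M/\kappa$ disjoint tents. If the candidates are more spread out than this, most of them lack the mass that the true one must have. Each observation then makes progress of order $\kappa$ against them.

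For $\Gamma>0$, write
$$L=\log\{p(e+r/w)/\Gamma\},\qquad \Psi_n=m_0^{-1}\{\delta+(\alpha d/n)^{1/2}\}.$$

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold and $\Gamma>0$. There are $\Theta$-valued estimators, depending on $(\alpha,m_0,\ell,\delta,r,s,B)$ and in (b) on $\gamma$, for which the following hold with probability at least $0.9$ under every law in the model.*

*(a) If $n\ge CLn_*$, then $\|\hat\theta-\theta_0\|\le C\{\log(1/\Gamma)\}^{1/2}\Psi_n$.*

*(b) If $x$ is standard normal, $0<\gamma\le1$ and $n\ge CL(s/\kappa+\alpha/\Gamma^{2+\gamma})$, then $\|\hat\theta-\theta_0\|\le C\gamma^{-1/2}\Psi_n$.*

We make three remarks.

First, the transition is abrupt. When $n\ge CLn_*$ we have $\Psi_n\le2(\alpha/\ell)^{1/2}$. Across a logarithmic window of sample sizes, the minimax error therefore falls from order $r$ to at most order $\{\alpha\log(1/\Gamma)/\ell\}^{1/2}$.

Second, the contamination limit $\delta=m_0^2/(\ell+m_0^2)$ is exact. Contamination enters $n_*$ only through the term that is free of the dimension.

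Third, in the setting of (b) with $\gamma$ fixed and $n\le\alpha d/\delta^2$, the bound matches Theorem 3.1(b) up to a constant. Since $\delta<\kappa$, the last restriction holds for all $n\le\alpha d/\kappa^2$.

### 3.2 Smoothed High-Quantile Regression and Low-Degree Estimators

**Theorem 3.4.** *Let $x$ be standard normal and fix the kernel $K$.*

*(a) Suppose $s\ge C$, $\kappa\le c\alpha$ and $C/\alpha\le n\le c\alpha s/\kappa^2$. There is a law in the model, with no outliers and with $\epsilon$ independent of $x$, under which the following holds with probability at least $0.9$. Simultaneously for all $h\ge0$ and $\lambda\ge0$, every minimizer in (3) satisfies $\|\hat\theta_{h,\lambda}-\theta_0\|>r/12$.*

*(b) Suppose $s=p$, $\delta\le c\kappa$, $n\ge C\alpha p/\kappa^2$ and $\mu_1h\le m_0\Psi_n^2$. Under every law in the model, $\|\hat\theta_{h,0}-\theta_0\|\le C\Psi_n$ with probability at least $0.9$.*

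Part (a) covers ordinary quantile regression and every data-driven choice of $(h,\lambda)$. Part (b) follows from a standard convexity argument and shows that (a) is sharp when $s=p$. For $\delta\le\kappa/2$, the ratio of $\alpha s/\kappa^2$ to $n_*$ is of order $\min(s,\alpha/\kappa)$.

The barrier is not peculiar to the check loss. Following Hopkins (2018) and Kunisky (2024), say that an estimator has *coordinate degree at most $D$* if it has the form
$$\sum_{S\subset\{1,\dots,n\},\,|S|\le D}f_S\big(X,(y_i)_{i\in S}\big),$$
where each $f_S$ is locally bounded in the responses and may depend arbitrarily on the whole design $X$. This includes least squares, U-statistics of order $D$ with bounded kernels, and polynomials of degree $D$ in bounded transformations of the responses. As in Schramm and Wein (2022), we use mean squared error.

**Theorem 3.5.** *Let $x$ be standard normal, $r\ge w$, $1\le D\le n$ and $D_*=D\log(2nr/w)$. Suppose that*
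$$D_*\le c\min\{s,\ \alpha/\kappa,\ r^2/w^2\},\qquad n\le\frac{c\,\alpha s}{\kappa^2D_*}.$$
*Then every estimator of coordinate degree at most $D$ has $E\|\hat\theta-\theta_0\|^2\ge r^2/1440$ under some law in the model with no outliers.*

The bound is unconditional for this class. For general polynomial-time algorithms it is only evidence, since low-degree predictions can fail (Jia and Vijayaraghavan, 2026).

**Corollary 3.6.** *(Generalized Pareto scaling.) Let $x$ be standard normal. Fix $\ell$, $r$, $a>0$, $b>0$ and $\beta>-1/2$. Let $\alpha\to0$ with*
$$m_0=\alpha^{1+\beta},\qquad s=p=\lceil\alpha^{-a}\rceil,\qquad n=\lceil\alpha^{-b}\rceil,\qquad\delta\le\kappa/2,$$
*and put $b_*=\max(a+2+2\beta,\ 3+4\beta)$.*

*(a) The minimax mean squared error tends to zero if $b>b_*$, and stays bounded away from zero if $b<b_*$.*

*(b) In the nonempty range $b_*<b<a+3+4\beta$, the worst-case mean squared error stays bounded away from zero for (3) with any choice of $(h,\lambda)$, and for all estimators of coordinate degree polylogarithmic in $1/\alpha$.*

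This gives a precise form to the suggestion in SHQR that higher quantiles are harder to compute. The corollary concerns the whole model with the stated value of $m_0$. It does not say that (3) fails when the errors are exactly Pareto.

## 4 Conclusion

Under the usual local density conditions, the sample size for high-quantile regression separates into a cost of dimension, $s/\kappa$, and a cost of certifying the quantile level, $\alpha/\Gamma^2$. Check-loss minimization pays the second cost once for each coefficient. The laws behind Theorems 3.4(a) and 3.5 are multimodal, so a shape restriction on the errors may remove the gap.

We have not removed the factor $L$, treated discrete designs in the upper bound, or adapted to unknown model constants. Nor do we claim that the term $\delta/m_0$ is optimal when it dominates. For Gaussian errors and designs it can be improved by a logarithmic factor (Diakonikolas et al., 2026).

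## Appendix: Proofs

We use four standard results. Here $P_m$ is the empirical measure of $m$ observations.

- **(T1)** For a class of sets $A$ of VC dimension $V\ge1$ and a square-integrable $\xi$, we have $E\sup_A|(P_m-P)(\xi1_A)|\le C(VE\xi^2/m)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- **(T2)** If a class of sets has shatter coefficient $\mathcal S$ on $2m$ points, then with probability at least $0.99$ all its members satisfy $P(A)\le2P_m(A)+4\log(400\mathcal S)/m$ (Boucheron et al., 2005, Theorem 5.1).
- **(T3)** A $j\times k$ standard normal matrix has expected operator norm at most $\sqrt j+\sqrt k$. For $j\ge k$, its singular values lie within $\sqrt k+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(T4)** If a prior gives mass at most $\pi_0<1$ to every ball of radius $t$, then $P(\|\hat\theta-\theta\|\le t)\le(I+\log2)/\log(1/\pi_0)$, where $I$ is the mutual information between $\theta$ and the data (Chen et al., 2016).

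If $\Gamma\ge0$, then $\delta<\kappa\le\alpha/4\le1/16$. Put $\bar\alpha=(1-\delta)\alpha+\delta/2$. Since $f_0\ge\Lambda$, the following hold for every $x$:
$$
\text{the law of }\epsilon\text{ dominates }m_0/4\text{ times Lebesgue measure on }[-w/2,w/2],\tag{4}
$$
$$
|P(\epsilon>0\mid x)-\alpha|\le\delta,\qquad P(\epsilon>-w\mid x)\ge\bar\alpha+\tfrac\Gamma2,\qquad P(\epsilon>w\mid x)\le\bar\alpha-\tfrac\Gamma2.\tag{5}
$$

In the constructions, $u_+$ and $u_-$ are translates of one wide symmetric triangular density $u$ that is $\ell$-Lipschitz and bounded by $m_0$. They are supported to the right and to the left of all other components. "No outliers" means $g=f_0$.

### A.1 Proof of Theorem 3.1

In part (a), place $u_\pm$ beyond $\pm(r\|x\|+w)$, in positions that do not depend on $\theta_0$. The hypothesis implies $n\le s/(4\kappa)$ or $n\le\alpha/(18\Gamma_+^2)$.

*The case $n\le s/(4\kappa)$.* Draw $\theta_0$ uniformly from the sphere of radius $r/3$ in the first $s$ coordinates. Use no outliers, and give $y$ the conditional density
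$$\Lambda(y-\langle\theta_0,x\rangle)+(\alpha-\kappa/2)u_+(y)+(1-\alpha-\kappa/2)u_-(y).$$
Let $V\subset\mathbb R^s$ be spanned by the first $s$ coordinates of those $x_i$ whose response comes from the tent. Then $V$ is independent of $\theta_0$, and $E\dim V\le n\kappa\le s/4$.

By Markov's inequality, the component of $\theta_0$ orthogonal to $V$ has norm at least $r/6$ with probability at least $2/3$. Reversing its sign changes neither the prior nor the likelihood. So the error is at least $r/6$ with probability at least $1/3$.

*The case $n\le\alpha/(18\Gamma_+^2)$.* We use outliers to make two laws nearly coincide, as in Chen et al. (2018). The model grows with $\delta$, so if $\Gamma<0$ we may lower $\delta$ until $\Gamma=0$. Take $\theta_1=-\theta_2$ of norm $r/3$, supported on the first coordinate. Given $x$, put
$$z_j=\langle\theta_j,x\rangle,\quad\Lambda_j=\Lambda(\cdot-z_j),\quad\bar\Lambda=\max(\Lambda_1,\Lambda_2),\quad t=\frac{\Gamma}{(1-\delta)\kappa}\in[0,1].$$
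The number $v=\int(\bar\Lambda-\Lambda_j)$ lies in $[0,\kappa]$ and does not depend on $j$. Under $\theta_j$, let the clean and outlying responses have densities
$$(1-t)\Lambda_j+t\bar\Lambda+a_ju_++(1-\kappa-tv-a_j)u_-\qquad\text{and}\qquad\frac{\bar\Lambda-\Lambda_j}\kappa+\Big(1-\frac v\kappa\Big)u_-,$$
where $a_j=\alpha-\kappa/2-t\int_{z_j}^\infty(\bar\Lambda-\Lambda_j)$. Assumption 1 holds.

Since $(1-\delta)t+\delta/\kappa=1-\delta$, both mixtures have central part $(1-\delta)\bar\Lambda$. Their weights on $u_\pm$ are at least $\alpha/2$ and differ by at most $(1-\delta)t\kappa=\Gamma$. The $\chi^2$ divergence per observation is therefore at most $4\Gamma^2/\alpha$. By Pinsker's inequality, the laws of the two samples are within total variation $(2n\Gamma^2/\alpha)^{1/2}\le1/3$. Under one of them the error is at least $r/3$ with probability at least $1/3$.

*Part (b).* Use no outliers and take $f_0(t)=m_0\exp[-m_0\rho(t)/\{\alpha(1-\alpha)\}]$. This density has Lipschitz constant $m_0^2/\alpha\le\ell$ and satisfies Assumption 1. The Kullback–Leibler divergence of its shift by $z$ from $f_0$ is
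$$\frac{m_0}{\alpha(1-\alpha)}E\{\rho(\epsilon+z)-\rho(\epsilon)\}\le\frac{m_0^2z^2}\alpha.$$
By the sparse Varshamov–Gilbert bound, there are at least $\max(2,e^{cd})$ unit $s$-sparse vectors at mutual distance at least $c$. Scale them by a small multiple of $\min\{r,m_0^{-1}(\alpha d/n)^{1/2}\}$. Fano's inequality with reference point $0$ (Tsybakov, 2009, Theorem 2.5) gives the claim. ∎

### A.2 Proof of Lemma 3.2

We use multiplicative weights (Littlestone and Warmuth, 1994). Initially every $\theta\in\mathcal C$ is active and has weight $\omega(\theta)=1$. Let $\Phi$ be the total active weight, and let $\pi=\omega/\Phi$ be the induced distribution on active points. Repeat the following moves.

*Removal.* If the closed ball of radius $R$ around some active point has $\pi$-mass above $1/N$, add that point to the list and deactivate all points in the ball.

*Update.* Otherwise read a new observation $(x,y)$, and let $\mu_x$ be the law of $\langle\theta,x\rangle$ under $\pi$. For active $\theta$, write $z=\langle\theta,x\rangle$. Set $T_\theta=1$ if
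$$\mu_x[z-\tfrac w2,z+\tfrac w2]\le\tfrac8N,\qquad\mu_x(-\infty,z-\tfrac w4)\ge\tfrac1{16},\qquad\mu_x(z+\tfrac w4,\infty)\ge\tfrac1{16},\tag{6}$$
and $T_\theta=0$ otherwise. Set $Z_\theta=T_\theta1\{|y-z|\le w/4\}$, and multiply $\omega(\theta)$ by $(1+Z_\theta)(1-\kappa T_\theta/16)$.

Stop when no point is active, the observations are exhausted, or the list has more than $NH$ points. Expectations below are conditional on the past.

*The total weight falls.* Consider an update. If $\|\theta-\theta'\|>R$, then
$$P(|\langle\theta-\theta',x\rangle|\le w/2)\le Bw/R=1/N.$$
Balls of radius $R$ around active points have $\pi$-mass at most $1/N$. So for $\theta\sim\pi$, the first quantity in (6) has mean at most $2/N$, and the first condition fails with probability at most $1/4$.

If the first condition holds and the second fails, then $\mu_x(-\infty,z]\le1/16+8/N\le1/8$. This has probability at most $1/8$, because $z\sim\mu_x$ given $x$. The third condition is symmetric. Hence
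$$E\sum_\theta\pi(\theta)T_\theta\ge1/2.$$

Next suppose that $Z_\theta=1$ for some $\theta$. Every $\theta'$ with $Z_{\theta'}=1$ has $|\langle\theta'-\theta,x\rangle|\le w/2$, so $\sum_{\theta'}\pi(\theta')Z_{\theta'}\le8/N$. Moreover, $\mu_x$ puts mass at least $1/16$ on each side of $y$. Thus $(x,y)$ belongs to $W_{\theta'\theta''}$ for a set of pairs $(\theta',\theta'')$ of $\pi\otimes\pi$-mass at least $2^{-8}$. By Fubini's theorem and Markov's inequality, this event has probability at most $2^8M$. Hence
$$E\sum_\theta\pi(\theta)Z_\theta\le2^{11}M/N=\kappa/64 .$$

The update factor is at most $1+Z_\theta-\kappa T_\theta/16$. So an update multiplies $\Phi$ by at most $1-\kappa/64$ in expectation. A removal multiplies it by at most $1-1/N$.

*The weight near the truth falls more slowly.* Fix $\theta_*\in\mathcal C$ within $w/16$ of $\theta_0$, and suppose it is active. If $|\langle\theta_*-\theta_0,x\rangle|\le w/4$, then (4) gives $P(Z_{\theta_*}=1\mid x)\ge\kappa T_{\theta_*}/8$. In that case the reciprocal of its update factor has conditional mean at most one.

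The remaining values of $x$ have probability at most $1/16$, by Chebyshev's inequality. There the reciprocal is at most $1+\kappa/8$. So its mean is at most $1+\kappa/128$.

*Comparison.* Let $t$ and $j$ count updates and removals, and freeze the weights of inactive points. Indexed by moves, both
$$\Phi\,e^{\kappa t/64+j/N}\qquad\text{and}\qquad\omega(\theta_*)^{-1}e^{-\kappa t/128}$$
are nonnegative supermartingales. By Ville's inequality, with probability at least $0.96$ they never exceed $50|\mathcal C|$ and $50$, respectively. While $\theta_*$ is active we have $\omega(\theta_*)\le\Phi$, and therefore
$$\kappa t/128+j/N\le H.$$
The procedure thus cannot stop with $\theta_*$ active. So $\theta_*$ lies within $R$ of a listed point, and that point lies within $R+w/16\le2R$ of $\theta_0$. ∎

### A.3 Proof of Theorem 3.3

Split the data into three samples of size $m=\lfloor n/3\rfloor$. Whenever a required choice below does not exist, output $0$.

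**Step 1: screening.** This step is a form of regression depth (Rousseeuw and Hubert, 1999; Gao, 2020). Put $\eta=\delta+C_1(\alpha d/m)^{1/2}$. Using the first sample, let $\mathcal F$ consist of those $\theta\in\Theta$ for which
$$\big|P_m\big[(1\{y>\langle\theta,x\rangle\}-\alpha)\,1\{\langle v,x\rangle>0\}\big]\big|\le\eta\quad\text{for all $2s$-sparse }v.$$
These halfspaces have VC dimension at most $Cd$. By (5), the variable $\xi=1\{\epsilon>0\}-\alpha$ satisfies $|E(\xi\mid x)|\le\delta$ and $E\xi^2\le2\alpha$. So (T1) gives $\theta_0\in\mathcal F$ with probability at least $0.99$, if $C_1$ is large.

For $\theta,\theta'\in\mathcal F$, subtracting their constraints with $v=\theta'-\theta$ gives $P_m(W_{\theta\theta'})\le2\eta$. By Sauer's lemma, the wedges with $\theta,\theta'\in\Theta$ have shatter coefficient at most $\{\binom ps(2em/s)^s\}^2$.

The sample size condition and (2) give $m\ge d/\alpha$ and $m/s\ge\log^2(1/\alpha)/\alpha$. The additive term in (T2) is therefore at most $C(\alpha d/m)^{1/2}$. So, with probability at least $0.98$,
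$$\theta_0\in\mathcal F\quad\text{and}\quad P(W_{\theta\theta'})\le M:=C_2\eta\quad\text{for all }\theta,\theta'\in\mathcal F.\tag{7}$$
Condition on a first sample satisfying (7).

If $M<\kappa/32$, output any $\theta\in\mathcal F$. Indeed, $P\{|\langle u,x\rangle|\ge1/(4B)\}\ge1/2$ for unit $u$, so (4) gives
$$2M\ge P(W_{\theta\theta_0})+P(W_{\theta_0\theta})\ge\frac{m_0}8\min\Big\{\frac{\|\theta-\theta_0\|}{4B},\frac w2\Big\}.$$
Hence $\|\theta-\theta_0\|\le64BM/m_0\le C\Psi_n$. From now on assume $M\ge\kappa/32$.

**Step 2: the list.** Let $\mathcal C$ be a maximal $w/16$-separated subset of $\mathcal F$. Then $|\mathcal C|\le\binom ps(1+11r/w)^s$, so $H\le CsL$. Apply Lemma 3.2 to the second sample. With probability at least $0.96$, the list contains a point $\bar\theta$ with
$$\|\bar\theta-\theta_0\|\le2R,\qquad w\le R\le C\Psi_n.$$
The logarithm of the list size is at most $CL$. Condition on such a list.

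**Step 3: selection.** We run a tournament in the manner of Devroye and Lugosi (2001). Choose $a,q>0$ with $P(\langle u,x\rangle>a)\ge q$ for all unit $u$, and put
$$t=\{2\log(8/(q\Gamma))\}^{1/2},\qquad R'=2R(2t+1)/a.$$
Each pair of listed points at distance above $R'$ plays one match. Order the pair as $(\theta,\theta')$, and put $u=(\theta-\theta')/\|\theta-\theta'\|$ and $\vartheta=(\theta+\theta')/2$. Consider the observations in the third sample with $\langle u,x\rangle>a$. If more than a fraction $\bar\alpha$ of them have $y>\langle\vartheta,x\rangle$, then $\theta$ wins. Otherwise $\theta'$ wins. Output any unbeaten point.

Given $\langle u,x\rangle>a$, the event $|\langle\bar\theta-\theta_0,x\rangle|>2Rt$ has probability at most $2e^{-t^2/2}/q=\Gamma/4$. Off this event,
$$\langle\vartheta-\theta_0,x\rangle\le-w\ \text{ if }\bar\theta=\theta,\qquad\langle\vartheta-\theta_0,x\rangle\ge w\ \text{ if }\bar\theta=\theta'.$$
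By (5), the conditional probability of $y>\langle\vartheta,x\rangle$ is at least $\bar\alpha+\Gamma/4$ in the first case and at most $\bar\alpha-\Gamma/4$ in the second.

Since $\bar\alpha\le2\alpha$, Chernoff's bound shows that $\bar\theta$ loses a match based on $k$ observations with probability at most $\exp(-ck\Gamma^2/\alpha)$. Averaging over the binomial variable $k$ gives $\exp(-cmq\Gamma^2/\alpha)$.

If $mq\Gamma^2/\alpha\ge CL$, a union bound shows that $\bar\theta$ is unbeaten with probability at least $0.99$. Every unbeaten point is then within $R'$ of $\bar\theta$, and the error is at most $R'+2R$. The three steps together succeed with probability at least $0.9$.

For (a), take $a=1/(32B)$. Since $\langle u,x\rangle$ is centered, has variance at most one and satisfies $E|\langle u,x\rangle|\ge1/(8B)$,
$$2a\le E\langle u,x\rangle_+\le a+P(\langle u,x\rangle>a)^{1/2}.$$
So $q=a^2$ is allowed, and $R'\le CR\{\log(1/\Gamma)\}^{1/2}$.

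For (b), take $a=\{\gamma\log(1/\Gamma)\}^{1/2}$ and $q=ce^{-a^2}=c\Gamma^\gamma$. Then $R'\le CR\gamma^{-1/2}$. ∎

### A.4 Proof of Theorem 3.4

*Part (a).* Let the first $s$ coordinates of $\theta_0$ equal $r/(3\sqrt s)$, and let the rest be zero. For a large $T$, take
$$f_0=\Lambda+(\alpha-\kappa/2)\,u(\cdot-T)+(1-\alpha-\kappa/2)\,u(\cdot+T).$$
Let $I_0,I_+,I_-$ index the observations from these three components. Write $\tilde x_i$ for the first $s$ coordinates of $x_i$, and put $\xi_\pm=\sum_{i\in I_\pm}\tilde x_i$.

The score is $\psi_h(t)=G(t/h)-\alpha$, where $G$ is the distribution function of $K$. For $h=0$ we use subgradients of $\rho$. In all cases $|\psi_h|\le1$ and $\psi_h(T)\ge1/4$.

The functions $v\mapsto G(\pm e^v)$ are uniformly continuous. Hence $\psi_h(\pm T+v)-\psi_h(\pm T)\to0$ as $T\to\infty$, uniformly over $h$ and bounded $v$. We can therefore fix $T$ so that, with probability at least $0.99$, for all $h\ge0$ and $\|\theta\|\le r$,
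$$\sum_i\psi_h(y_i-\langle\theta,x_i\rangle)\tilde x_i=\psi_h(T)\xi_++\psi_h(-T)\xi_-+\zeta,\qquad\|\zeta\|\le1+|I_0|^{1/2}\|\tilde X_0\|_{\rm op}.\tag{8}$$
Here $\tilde X_0$ has rows $\tilde x_i$, $i\in I_0$. By (T3) and Markov's inequality, with probability at least $0.99$ the last bound is at most
$$1+100\{n\kappa+(n\kappa s)^{1/2}\}.\tag{9}$$

For $\sigma=\pm1$, define
$$J_\sigma=\{j\le s:\ \xi_{+,j}\le-|I_+|^{1/2}/2,\ \ \sigma\xi_{-,j}\le0\}.$$
Given the component labels, each $j$ belongs to $J_\sigma$ independently with probability at least $0.15$. As $s\ge C$ and $n\alpha\ge C$, with probability at least $0.97$ both sets have at least $s/8$ elements and $|I_+|\ge n\alpha/2$.

On these events, suppose that a minimizer satisfies $\|\hat\theta-\theta_0\|\le r/12$. It is then interior to the constraint, and at most $s/16$ of its first $s$ coordinates are nonpositive. At every positive coordinate, the optimality condition makes the left side of (8) equal to $n\lambda\ge0$.

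Choose $\sigma$ with $\sigma\psi_h(-T)\ge0$. At least $s/16$ indices $j\in J_\sigma$ have $\hat\theta_j>0$, and each of them has $\zeta_j\ge|I_+|^{1/2}/8$. Thus $\|\zeta\|\ge(n\alpha s)^{1/2}/46$. This contradicts (9), since $n\le c\alpha s/\kappa^2$, $\kappa\le c\alpha$ and $n\alpha s\ge C$.

*Part (b).* Put $t=C_3\Psi_n$ with $C_3$ a large constant. The hypotheses ensure $t\le w$. We use
$$\rho(\epsilon-z)-\rho(\epsilon)\ge-z(1\{\epsilon>0\}-\alpha)+(z-\epsilon)_+1\{\epsilon>0\}.\tag{10}$$
By (5) and Chebyshev's inequality, $\|P_n[(1\{\epsilon>0\}-\alpha)x]\|\le Cm_0\Psi_n$ with probability at least $0.99$.

By (4), we may represent the data so that each error is uniform on $(0,t/2]$ with probability $m_0t/8$, independently of its covariate. With probability at least $0.98$, this subsample has size at least $nm_0t/16\ge C_3p/16$ and, by (T1), every halfspace $\{\langle u,x\rangle>1\}$ with $\|u\|=1$ contains at least a tenth of it.

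By (10), the empirical check loss at every $\theta$ with $\|\theta-\theta_0\|=t$ then exceeds its value at $\theta_0$ by at least
$$m_0t^2/320-Cm_0\Psi_nt>m_0\Psi_n^2\ge\mu_1h.$$
Since $0\le\phi_h-\rho\le\mu_1h$, the smoothed loss is also larger there than at $\theta_0$. By convexity, every minimizer lies within $t$ of $\theta_0$. ∎

### A.5 Proof of Theorem 3.5

We hide the tent in a periodic row of tents. Periodic noise is used in a similar way by Bruna et al. (2021) and Diakonikolas et al. (2025). We take $\theta$ supported on the first $s$ coordinates and write $x_i$ for those coordinates of the covariates. Put $J=C_0D_*$, with $C_0$ a large constant. The constant $c$ in the theorem is chosen small after $C_0$.

**Step 1: two families of laws.** Set
$$r_0=r/6,\qquad\Delta=r_0/\sqrt J\ge4w,\qquad b=2\kappa/\Delta,\qquad A=\alpha/(2b)-\Delta/2.$$
The comb $\Lambda^*(t)=\sum_{k\in\mathbb Z}(m_0-\ell|t-k\Delta|/2)_+$ is even and $\Delta$-periodic, with mean $b$. Let $\chi$ equal one on $[-A,A]$, vanish outside $[-A-\Delta,A+\Delta]$, and be linear in between. For $|z|\le A/2$, define
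$$q_z=b\chi+(\alpha/2+bz)u_++(1-3\alpha/2-bz)u_-,\qquad p_z=q_z+\chi\cdot\{\Lambda^*(\cdot-z)-b\}.$$
Here $q_z$ is a density with mass $\alpha$ above $z$. Since $b|z|\le\alpha/4$, we have $q_z\ge q_0/2$.

The function $F(t)=\int_0^t(\Lambda^*-b)$ is odd and periodic, so it has mean zero. Integration by parts gives
$$\int_z^\infty(p_z-q_z)=\Delta^{-1}\int_A^{A+\Delta}F(y-z)\,dy=0,$$
and likewise on $(-\infty,z)$. Also $p_z(z)=m_0$, and $\chi\Lambda^*(\cdot-z)$ has Lipschitz constant at most $\ell/2+m_0/\Delta\le\ell$. So $p_z(z+\cdot)$ satisfies Assumption 1.

The hard law gives $y$ the density $p_{\langle\theta,x\rangle}$ when $|\langle\theta,x\rangle|\le A/2$, and any density allowed by Assumption 1 otherwise.

**Step 2: the design and the prior.** By (T3) and a union bound, with probability at least $1/2$,
$$\tfrac12\sqrt s\,\|k\|\le\Big\|\sum_ik_ix_i\Big\|\le\tfrac32\sqrt s\,\|k\|\quad\text{for all $2D$-sparse }k\in\mathbb R^n.\tag{11}$$
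Fix such a design. Let $\theta=\sigma G$, where $G$ is standard normal in $\mathbb R^s$ and $\sigma=r_0/\sqrt s$. Define
$$\Omega=\{\|\theta\|\le2r_0,\ \max_i|\langle\theta,x_i\rangle|\le A/2\}.$$
Since $A\ge r_0\alpha/(8\kappa\sqrt J)$, Gaussian tail bounds and the hypothesis on $D_*$ give
$$P(\Omega^c)\le e^{-s/2}+2ne^{-A^2/(18r_0^2)}\le e^{-4J}.$$
For $\theta\in\Omega$, let $P_\theta=\bigotimes_ip_{\langle\theta,x_i\rangle}$ and $Q_\theta=\bigotimes_iq_{\langle\theta,x_i\rangle}$. Let $\nu=q_0^{\otimes n}$.

**Step 3: small marginals nearly agree.** Let $U_S$ and $U_S^0$ be the densities, relative to $\nu$, of the $S$-marginals of $P_\theta$ and $Q_\theta$. Extend them to all $\theta$ by the same formulas. We claim that for $|S|\le2D$, every $y_S$ in the support of $\nu$, and $\varphi=1$ or $\varphi=\langle v,G\rangle$ with $\|v\|=1$,
$$\big|E_\theta[1_\Omega\,\varphi\,(U_S-U_S^0)]\big|\le e^{-J}.\tag{12}$$

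A response in the support of $u_\pm$ contributes the same factor to both densities. This factor is $1+\langle v_i,G\rangle$ with $\|v_i\|\le3br_0/\alpha\le1$. Let $S'\subset S$ index the other responses. Then
$$\varphi\,(U_S-U_S^0)=\Pi(G)\Big\{\prod_{j\in S'}\frac{\Lambda^*(y_j-\langle\theta,x_j\rangle)}b-1\Big\},$$
where $\Pi$ is a product of at most $3D$ affine functions. Each has constant term in $[0,1]$ and gradient of norm at most one.

Expand the braces in an absolutely convergent Fourier series over $k\in\mathbb Z^{S'}\setminus\{0\}$. Its coefficients have modulus at most one. The frequency of the $k$-th term as a function of $G$ is $\xi=(2\pi\sigma/\Delta)\sum_jk_jx_j$, and (11) gives $\|\xi\|\ge\pi\sqrt J\,\|k\|$. Shifting the Gaussian integral and applying Hölder's inequality,
$$\big|E\,\Pi(G)e^{-\mathrm i\langle\xi,G\rangle}\big|=e^{-\|\xi\|^2/2}\,\big|E\,\Pi(G-\mathrm i\xi)\big|\le e^{-\|\xi\|^2/2}\big(1+\sqrt{3D}+\|\xi\|\big)^{3D}\le e^{-2J\|k\|^2}.$$
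The last step uses $\|\xi\|^2\ge J\ge C_0D\log(2D)$. The sum over $k\ne0$ is at most $(1+4e^{-2J})^{2D}-1\le e^{-J}/2$.

It remains to remove $\Omega^c$. The braces are bounded by $(m_0/b)^{2D}\le(r/w)^{2D}$. By the Cauchy–Schwarz and Hölder inequalities, $\Omega^c$ contributes at most
$$e^{-2J}(1+\sqrt{6D})^{3D}(r/w)^{2D}\le e^{-J}/2.$$
This proves (12).

**Step 4: the risks nearly agree.** Let $f$ be the first $s$ coordinates of an estimator of coordinate degree at most $D$. Define
$$\mathcal R_P=E_\theta[1_\Omega E_{P_\theta}\|f-\theta\|^2],$$
and define $\mathcal R_Q$ likewise. All responses lie in a compact set, so both are finite.

Choose $\theta_1\in\Omega$ with $E_{Q_{\theta_1}}\|f-\theta_1\|^2\le2\mathcal R_Q$. Let $f=\sum_{|S|\le D}f_S$ now be the orthogonal Hoeffding decomposition under the product measure $Q_{\theta_1}$. It has at most $(2n)^D$ terms. Since $q_0\le2q_z$, the quantity $\Sigma=\sum_S\|f_S\|_{L^2(\nu)}$ satisfies
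$$\Sigma^2\le(2n)^D\,2^D\,E_{Q_{\theta_1}}\|f\|^2\le(4n)^D(4\mathcal R_Q+8r_0^2).$$
Each term in the expansion of $\|f-\theta\|^2$ involves at most $2D$ responses. So (12) gives
$$|\mathcal R_P-\mathcal R_Q|\le e^{-J}(\Sigma^2+2\sigma\Sigma)\le(\mathcal R_Q+r_0^2)/100.\tag{13}$$

**Step 5: no estimator works under $Q$.** The $\chi^2$ divergence of $q_z$ from $q_0$ is at most $3b^2z^2/\alpha$. Under the prior conditioned on $\Omega$, the mutual information between $\theta$ and the responses is therefore at most
$$\frac{3b^2}{\alpha}\cdot n\cdot\frac92r_0^2=\frac{54n\kappa^2J}\alpha\le\frac s{20}.$$
This prior gives every ball of radius $r_0/2$ mass at most $2P(\|G\|^2\le s/4)\le e^{-s/4}$. By (T4), the error exceeds $r_0/2$ with probability at least $1/2$. Hence $\mathcal R_Q\ge r_0^2/16$, and (13) gives $\mathcal R_P\ge r_0^2/20$.

Averaging over the design, some $\theta$ with $\|\theta\|\le2r_0=r/3$ has risk at least $r_0^2/40=r^2/1440$. ∎

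### A.6 Proof of Corollary 3.6

Here $\Gamma\asymp\kappa\asymp\alpha^{2+2\beta}$, $n_*\asymp\alpha^{-b_*}$ and $L\asymp\log(1/\alpha)$. The negative statements follow from Theorems 3.1(a), 3.4(a) and 3.5.

For $b>b_*$, apply Theorem 3.3(a) to $\lceil\log(1/\alpha)\rceil$ disjoint blocks. With probability tending to one, more than two thirds of the block estimates have error $O\{(\alpha\log(1/\alpha))^{1/2}\}$. On that event, so does the block estimate with the smallest median distance to the others. All the estimates lie in $\Theta$, so the mean squared error tends to zero. ∎

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. In *Proceedings of STOC*.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, **46**, 1932–1960.

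Chen, X., Guntuboyina, A. and Zhang, Y. (2016). On Bayes risk lower bounds. *Journal of Machine Learning Research*, **17**.

Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics*, **33**, 806–839.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

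Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T. and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics*, **39**, 338–357.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli*, **26**, 1139–1170.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, **232**, 367–388.

Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Karmalkar, S., Klivans, A. R. and Kothari, P. K. (2019). List-decodable linear regression. arXiv:1905.05679.

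Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, **108**, 212–261.

Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. In *Proceedings of SODA*.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association*, **94**, 388–402.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, **50**, 1833–1858.

SHQR. *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*. Manuscript.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Series B*, **84**, 205–233.

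Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
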